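# Counting Complexity of Local Verification for Quantized Neural Networks with Binary-Encoded Bit-Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit-exact verification of quantized neural networks against bit-vector specifications is known to be PSPACE-hard when bit-widths and bit-shifts are written in binary. That lower bound uses exponentially many free input bits, whereas verifiers are usually asked about a small neighborhood of one sample. In this paper, we keep the binary encoding and study such local queries, with the sample given as a sum of powers of two and the radius given in binary. We show that local verification with bit-vector specifications is complete for $\Pi_2^{\mathsf{PP}}$, the second level of the polynomial hierarchy with a counting oracle. Thus, PSPACE-hardness cannot be extended to local queries unless the counting hierarchy collapses. For linear specifications, including adversarial robustness, the problem is equivalent to #SAT under randomized Turing reductions. Furthermore, the same equivalence holds in this model for a single forward pass, and for the interval analysis that is used to simplify SMT-encodings.

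## Introduction

Trained neural networks often have to run on devices with little memory and energy. Quantization makes this possible by replacing floating-point operations with integer multiplications, additions and shifts (Jacob et al. 2018). The shifts discard bits, and the resulting rounding errors can change whether a network satisfies its specification (Giacobbe, Henzinger, and Lechner 2020). A verifier for quantized networks therefore has to reason about their exact integer semantics.

Henzinger, Lechner, and Žikelić (2021) proved that this task is PSPACE-hard for bit-vector specifications, in a model where bit-widths, bit-shifts and cut-offs are written in binary. They also proposed simplifications of SMT-encodings based on interval analysis, and evaluated them on robustness queries with radii between 1 and 4. These two contributions concern very different input sets. The hardness proof stores exponentially long truth tables in unconstrained inputs, while a robustness query allows only a few values per input. It is thus not clear whether the lower bound can be strengthened to cover the queries for which the encodings were designed.

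In this paper, we determine how much of the lower bound survives. We use the same network model and specification logic, and restrict the inputs to a neighborhood of a succinctly written sample. The problem is then $\Pi_2^{\mathsf{PP}}$-complete, already at radius 1. It is therefore hard for the entire polynomial hierarchy, but not PSPACE-hard unless the counting hierarchy collapses.

We then remove the bit-wise operations from the specification and obtain three further results. First, local robustness is PP-hard and lies in $\mathsf{BPP}^{\mathsf{PP}}$. The lower bound holds even for evaluating a network of width two on one input. Second, the same bounds hold for deciding which branches interval analysis removes, even without any constraint on the inputs. Third, a counting oracle suffices to turn a robustness query into a SAT instance whose size does not depend on the bit-width.

Like the PSPACE-hardness result, our classifications rely on the binary encoding. If the bit-width is given in unary, all of these problems are in coNP.

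The remainder of the paper first introduces the model and reviews earlier work. We then state our results on local verification, followed by those on SMT-encodings. Complete proofs are given in the appendix.

## Background and Related work

We use the semantics of Henzinger, Lechner, and Žikelić (2021). A quantized network of bit-width $k$ has inputs in $\{0,\dots,2^k-1\}$ and a sequence of layers. From the values $y_j$ of the preceding layer, a neuron $v$ computes

$$
z_v=\sum_j w_{vj}y_j+b_v,\qquad q_v=\lfloor z_v/2^{s_v}\rfloor,\qquad y_v=\max\{0,\min\{2^{N_v}-1,q_v\}\}. \tag{1}
$$

The sum is exact. The weights $w_{vj}$ and the bias $b_v$ are integers, $s_v\ge0$ is the bit-shift, and $N_v\le k$ is the cut-off. *Throughout the paper, these numbers and $k$ are written in binary.* The width of a network is the size of its largest layer.

### Local verification of quantized neural networks

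A *sparse numeral* is a list of pairs $(a,e)$ of integers in binary, with $e\ge0$. It denotes $\sum a2^e$. For instance, the fixed-point number $1/2$ is the word $2^{k-1}$, which has a sparse numeral of length $O(\log k)$. A *grid* is an input set

$$
\prod_{i}\{c_i+2^{e_i}\delta_i \;:\; \delta_i=0,1,\dots,\Delta_i\},
$$

where each $c_i$ is a sparse numeral and $e_i,\Delta_i\ge 0$ are in binary. Values outside the input range are clipped to it. A *box* is a grid with all $e_i=0$.

Every $l_\infty$-ball with a sparse center and a radius in binary is a box. Grids additionally model low-resolution data, such as 8-bit pixels, fed into a high-precision network. Some succinct notation for the sample is essential here. On a box whose corner is written in plain binary, all neuron values are short and verification is in coNP.

A *bit-vector specification* is a boolean combination of equalities between $k$-bit terms, which are built from outputs and binary constants by bit-wise operations. This is the fragment $\mathrm{QF\_BV2}_{bw}$ of Kovásznai, Fröhlich, and Biere (2016) used in the PSPACE-hardness result. A *linear specification* is a boolean combination of linear inequalities over the outputs, with integer coefficients in binary. Verification asks whether the specification holds for all inputs in the given set.

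### Counting classes

For a boolean circuit $C(u,h)$, let $\mathrm{maj}_C(u)$ be 1 if more than half of the assignments to $h$ satisfy $C(u,h)$, and 0 otherwise. Computing $\mathrm{maj}_C$ is PP-complete. The class PP is closed under complement, and $\mathsf{P}^{\mathsf{PP}}=\mathsf{P}^{\#\mathsf{P}}$ contains the polynomial hierarchy (Toda 1991).

The class $\Sigma_2^{\mathsf{PP}}$ is obtained by placing polynomially bounded quantifiers $\exists\forall$ before a $\mathsf{P}^{\mathsf{PP}}$ predicate, and $\Pi_2^{\mathsf{PP}}$ consists of the complements. Both lie in the counting hierarchy $\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$ of Wagner (1986), which is contained in PSPACE.

Torán (1991) proved that $\mathsf{NP}^{\mathsf{PP}}$ consists of the languages defined by one polynomially bounded existential quantifier before a PP predicate. Hence, deciding the sentences

$$
\exists u.\ \mathrm{maj}_C(u)=1 \qquad\text{and}\qquad \exists \xi\,\forall \zeta.\ \mathrm{maj}_C(\xi,\zeta)=1 \tag{2}
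$$

is complete for $\mathsf{NP}^{\mathsf{PP}}$ and $\Sigma_2^{\mathsf{PP}}$, respectively.

### Limitations of existing complexity results

For real-valued ReLU networks with linear specifications, finding a counterexample is NP-complete (Katz et al. 2017; Sälzer and Lange 2021). Alsmann, Lange, and Sälzer (2026) study rational networks that are quantized to a fixed-point format whose width is given in binary. They report NP-completeness for linear and PSPACE-completeness for bit-vector specifications. Their networks do not have the individually specified bit-shifts of eq. (1), on which our lower bounds depend.

In our model, standard arguments only place local verification between coNP and PSPACE. Having few free input bits does not by itself rule out PSPACE-hardness. Deterministic computation on exponentially long words already captures PSPACE if shifts are combined with bit-wise operations (Pratt and Stockmeyer 1976), or multiplication with integer division (Bertoni, Mauri, and Sabadini 1985).

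We build on several known ideas. Hardness results for products of sparse polynomials go back to Plaisted (1977), and Allender et al. (2009) showed that reading one bit of the value of an arithmetic circuit is #P-hard. Periodic bit masks appear in the work of Pratt and Stockmeyer and in that of Henzinger, Lechner, and Žikelić, whose shift-and-add gadget we reuse. Schönhage (1979) tested long numbers for zero using a random modulus. Closest to our upper bound is the result of Koiran and Perifel (2007), who combined randomness with a PP oracle to test the degree of an arithmetic circuit. Our algorithm must additionally handle nested rounding and carries that travel exponentially far.

## Hardness of Local Verification of Quantized Neural Networks

In this section, we ask whether the PSPACE lower bound remains valid when the inputs are restricted to a grid. We begin with the specification logic for which that bound was proved.

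**Theorem 1 (Complexity with bit-vector specifications).** *For networks encoded in binary, verification of bit-vector specifications on grids is $\Pi_2^{\mathsf{PP}}$-complete. Hardness holds even if the input set is the $l_\infty$-ball of radius 1 around $(2^{k-1},\dots,2^{k-1})$, all weights and biases are in $\{0,1\}$, and the specification is a single disequality.*

*Proof sketch.* The appendix contains the full argument. For the lower bound, the network computes a product $\prod_i(1+2^{s_i})$ whose binary expansion contains the truth table of $\mathrm{maj}_C$. Decreasing an input from $2^{k-1}$ to $2^{k-1}-1$ flips all of its bits. The specification uses this effect to select the rows of the table that belong to an assignment $\xi$, and inspects all of them with one disequality.

For the upper bound, we represent each neuron value as $P(2)$, where $P$ is a polynomial of exponential degree with coefficients of polynomial length. Rounding drops the low-order terms of $P$ and adds a short carry. The carry is determined by sign tests, each of which is a binary search modulo a prime using a counting oracle. A random prime works for all tests at once, and the required property of the prime can be checked with a universal quantifier. Thus, the prime can be guessed together with a counterexample. ∎

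If local verification were PSPACE-hard, Theorem 1 would give $\mathsf{PSPACE}=\Pi_2^{\mathsf{PP}}$, and the counting hierarchy would collapse. The difference from the machines of Pratt and Stockmeyer lies in the order of operations. The network shifts and the specification performs bit-wise operations, but the result of a bit-wise operation is never shifted again.

Adversarial robustness compares output scores and needs no bit-wise operations. Our next result shows that the need for counting remains.

**Theorem 2 (Complexity with linear specifications).** *For networks encoded in binary, the following hold.*

*(a) Verification of linear specifications on boxes is in $\mathsf{BPP}^{\mathsf{PP}}$. It is PP-hard even for networks of width two with one input and one output $y$, weights and biases in $\{-2,0,1\}$, and the specification $y\ge1$. The input set can be either the point $2^{k-1}$ or the ball of radius 1 around it.*

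*(b) Verification of linear specifications on grids is $\mathsf{coNP}^{\mathsf{PP}}$-hard and lies in $\mathsf{coNP}^{\mathsf{BPP}^{\mathsf{PP}}}$.*

*Proof sketch.* Bit $t$ of the product $V$ above equals $\lfloor V/2^t\rfloor-2\lfloor V/2^{t+1}\rfloor$, which a network can compute. On a grid, the inputs can also switch shifts on and off, and thereby choose the bit that is read. On a box, every neuron stays close to its value at the corner, so the counting can be completed before the search for a counterexample begins. ∎

By part (a), evaluation and local robustness are both equivalent to #SAT under randomized polynomial-time Turing reductions. The hardness is caused by rounding: without the two floors, the output above would be 0. The reduction also gives a statement about running time as a function of $k$.

**Corollary 1 (Dependence on the bit-width).** *Assume the Strong Exponential Time Hypothesis (SETH), and let $0<\eta<1$. Then no algorithm evaluates all width-two networks with $n$ neurons and weights and biases in $\{-2,0,1\}$ on the input $2^{k-1}$ in time $k^{1-\eta}\,2^{o(n)}$.*

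Direct simulation of these networks takes time $O(nk)$, so its exponent of $k$ is optimal under SETH.

## Limits of Improvements to bit-vector SMT-encodings

We now consider two techniques of Henzinger, Lechner, and Žikelić (2021). Both use an interval $[lb,ub]$ computed for each variable. Dead branch removal compares the interval of $q_v$ with $0$ and $2^{N_v}-1$, and minimum bit allocation derives a bit-width from its endpoints.

### Abstract interpretation and dead branch removal

Interval analysis bounds $z_v$ by choosing an endpoint for each $y_j$ according to the sign of $w_{vj}$. It then applies the two monotone operations of eq. (1) to both bounds. This takes only linearly many word operations, but the words may be exponentially long.

**Theorem 3 (Complexity of interval analysis).** *Consider networks encoded in binary, with inputs ranging over a box or over the whole input domain. All comparisons needed for dead branch removal, and the bit-lengths of all interval endpoints, can be computed in randomized polynomial time with a PP oracle. Deciding whether the interval of $q_v$ satisfies $ub\le0$ is PP-hard, even with one unconstrained input, weights in $\{0,1,2\}$ and biases in $\{-1,0,1\}$.*

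*Proof sketch.* With non-negative weights, the upper endpoints are the neuron values on the largest input. We remove the subtraction from the network of Theorem 2 by computing the bit-wise complement of $V$ alongside $V$. ∎

The hard instances contain no sample, so they have exactly the format used in the PSPACE-hardness result. They are also monotone, and interval analysis finds the true maximum of every neuron in them.

### Minimum bit allocation

On a box, a neuron may have a very large value and still vary only slightly. Bits can therefore be allocated to its deviation from a reference value.

**Theorem 4 (Encodings independent of the bit-width).** *Consider a network encoded in binary with $L$ layers, a box, and a linear specification. Let $\Lambda\ge1$ bound $\sum_j|w_{vj}|$ for every neuron, let $\Delta\ge1$ bound every $\Delta_i$, and put $D=\Delta\Lambda^L$, taking the least such $\Lambda$ and $\Delta$. In randomized polynomial time with a PP oracle, one can construct a boolean circuit that is satisfiable if and only if the specification is violated. Its size is polynomial in the number of neurons, $\log D$ and the size of the specification. No deterministic polynomial-time construction without an oracle exists unless $\mathsf{NP}=\mathsf{PP}$.*

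*Proof sketch.* Every deviation is at most $D$ in absolute value. The response of a neuron is then determined by the distances of its reference value to two rounding boundaries and two cut-offs. Distances beyond $D$ need not be distinguished. ∎

For small $k$, these distances can be read off from one ordinary forward pass.

## Conclusion

We showed that local verification of binary-encoded quantized networks is $\Pi_2^{\mathsf{PP}}$-complete for bit-vector specifications. This identifies how far the known PSPACE lower bound carries over to local queries. In the same model, robustness verification, evaluation and interval analysis are equivalent to counting under randomized reductions.

Our bounds for linear specifications match only up to randomization. The random bits serve to choose one prime, which depends only on the size of the instance. We leave open whether this choice can be made deterministically with a counting oracle.

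# Appendix

## Sign computation algorithm

*Shift programs.* A shift program is a sequence of instructions, each of which computes an integer of one of the forms

$$
a,\qquad g+g',\qquad a\cdot g,\qquad 2^s g,\qquad \lfloor g/2^s\rfloor,\qquad \max\{g,0\}.
$$

Here $g,g'$ are earlier results, and the integers $a$ and $s\ge0$ are in binary. The value of the program is its last result, and its size is the length of its description as a bit string.

Since $\min\{g,g'\}=g-\max\{g-g',0\}$, every quantity in eq. (1) at a given grid point is the value of a shift program of polynomial size. The same holds for bit $j$ of an output $y$, which equals $\lfloor y/2^j\rfloor-2\lfloor y/2^{j+1}\rfloor$. Bits are numbered from 0, starting with the least significant one.

*Polynomial programs.* A polynomial program is defined in the same way over $\mathbb Z[X]$, with instructions

$$
a,\qquad Q+Q',\qquad a\cdot Q,\qquad X^sQ,\qquad Q\operatorname{div}X^s .
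$$

The last instruction deletes the terms of degree below $s$ and divides by $X^s$. Let $\|Q\|$ be the sum of the absolute values of the coefficients of $Q$.

Let $P=\sum_j c_jX^j$ be the value of a polynomial program of size at most $\mu$, and put $M=2^\mu$. Then $\deg P<M$, because the degree is at most the sum of the exponents $s$ in the program. Also $\|P\|\le M$. Indeed, consider the maximum of 1 and all norms computed so far. An addition at most doubles it, an instruction with a constant $a$ multiplies it by at most $\max\{1,|a|\}$, and no other instruction increases it.

For $0\le j\le M$, define the integers $T_j=\sum_{i\ge j}c_i2^{i-j}$. They satisfy

$$
T_M=0,\qquad T_j=2T_{j+1}+c_j,\qquad T_0=P(2). \tag{3}
$$

As $|c_j|\le M$, we obtain

$$
|T_{j+1}|>M\ \Longrightarrow\ |T_j|>M\ \text{ and }\ \operatorname{sign}T_j=\operatorname{sign}T_{j+1}. \tag{4}
$$

For a modulus $p$, let $R_j$ be the residue of $T_j$ in $(-p/2,p/2]$.

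**Lemma 1.** *Given a polynomial program, $j$ and $p$, the residue $R_j$ can be computed in polynomial time with a #P oracle.*

*Proof.* We express a coefficient $c_i$ as a sum over backward walks in the program. A walk starts at the last instruction with exponent $i$ and weight 1, and proceeds as follows.

- At $Q+Q'$, it chooses one of the two operands.
- At $aQ$, it multiplies its weight by $a$ and moves to $Q$.
- At $X^sQ$, it decreases its exponent by $s$ and moves to $Q$. If the exponent becomes negative, it stops with weight 0.
- At $Q\operatorname{div}X^s$, it increases its exponent by $s$ and moves to $Q$.
- At a constant $a$, it stops. Its weight is multiplied by $a$ if the exponent is 0, and by 0 otherwise.

By induction on the program, the final weights sum to $c_i$. Hence $T_j$ is congruent modulo $p$ to the sum, over all $j\le i<M$ and all walks starting with exponent $i$, of the weight times $(2^{i-j}\bmod p)$. The summands are indexed by strings of polynomial length and are computable in polynomial time. The positive and the negative part of this sum are therefore #P functions. ∎

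*Good moduli.* We call $p$ *$\mu$-good* if $p>6M$ and, for every polynomial program of size at most $\mu$ and every $j<M$,

$$
|R_j|\le M\ \Longrightarrow\ |R_{j+1}|\le M. \tag{5}
$$

**Lemma 2.** *Let $\mu$ be given in unary.*

*(a) Deciding whether $p$ is $\mu$-good is in $\mathsf{coNP}^{\mathsf{PP}}$.*

*(b) A uniformly random prime with $5\mu$ bits is $\mu$-good with probability $1-O(\mu/2^\mu)$.*

*(c) Given a $\mu$-good $p$ and a polynomial program of size at most $\mu$ with value $P$, the sign of $P(2)$ can be computed in polynomial time with a #P oracle.*

*Proof.* (a) We quantify universally over the program and $j$, and check (5) by Lemma 1.

(b) Suppose that $p>6M$ violates (5) for some program and some $j$. Then $|T_{j+1}|\ge|R_{j+1}|>M$, so $|T_j|>M$ by (4). Thus $p$ divides a nonzero number $T_j-t$ with $|t|\le M$.

There are at most $2M$ programs, $M$ indices $j$ and $3M$ values $t$. Each nonzero $T_j-t$ has absolute value at most $2^{2M}$, and hence at most $2M$ prime divisors. So at most $12M^4$ primes above $6M$ fail to be good. There are $\Omega(M^5/\mu)$ primes with $5\mu$ bits, and all of them exceed $6M$.

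(c) By (5), the indices with $|R_j|\le M$ form an interval $\{j^*,\dots,M\}$. We find $j^*$ by binary search. We claim that $T_j=R_j$ for all $j\ge\max\{j^*-1,0\}$. This holds for $j=M$. If it holds for $j+1\ge j^*$, then $|T_{j+1}|\le M$, so (3) gives $|T_j|\le3M<p/2$ and thus $T_j=R_j$.

If $j^*=0$, then $P(2)=R_0$. Otherwise $|T_{j^*-1}|=|R_{j^*-1}|>M$, and repeated use of (4) shows that $P(2)$ has the sign of $R_{j^*-1}$. ∎

**Lemma 3.** *There are a constant $\gamma$ and a polynomial-time algorithm with a #P oracle that, given a shift program of size at most $\sigma$ and a $\gamma\sigma^2$-good modulus, computes the sign of the value of the program.*

*Proof.* We process the instructions in order and build a polynomial program. For every result $g$, it contains a polynomial $P_g$ with $P_g(2)=g$.

Constants, additions and multiplications by constants are copied, and $2^sg$ becomes $X^sP_g$. For $\max\{g,0\}$, we compute the sign of $P_g(2)$ by Lemma 2(c) and use $P_g$ or $0$ accordingly.

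For $\lfloor g/2^s\rfloor$, write $P_g=X^sH+F$ with $H=P_g\operatorname{div}X^s$ and $\deg F<s$. Then

$$
\lfloor g/2^s\rfloor=H(2)+\kappa,\qquad\text{where }\ \kappa=\lfloor F(2)/2^s\rfloor\ \text{ and }\ |\kappa|\le\|F\|.
$$

We use the polynomial $H+\kappa$. Its norm is at most $\|H\|+\|F\|=\|P_g\|$, so rounding does not increase norms. By the norm estimate given above, applied to the instructions of the shift program, every $P_g$ has norm at most $2^\sigma$. In particular, $|\kappa|\le2^\sigma$.

The carry $\kappa$ is the largest integer $t$ for which $P_g-X^s(H+t)$ is non-negative at $X=2$. We find it by binary search over $|t|\le2^\sigma$, using Lemma 2(c), and discard the instructions added for each test afterwards.

Each original instruction contributes $O(\sigma)$ bits to the polynomial program. All tested programs therefore have size at most $\gamma\sigma^2$ for a suitable $\gamma$. ∎

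Random primes can be sampled in randomized polynomial time. By Lemmas 2(b) and 3, signs of shift programs are thus computable in randomized polynomial time with a PP oracle, and one prime serves all programs up to a given size.

## Counting gadget

We identify $u\in\{0,1\}^d$ with the integer $\sum_i u_i2^{i-1}$, and allow $d=0$.

**Lemma 4.** *Given a circuit $C(u,h)$ with $u\in\{0,1\}^d$, one can compute in polynomial time positive integers $\omega,t,s_1,\dots,s_\nu$ such that, for every $u$, bit $t+\omega u$ of*

$$
V=\prod_{i=1}^{\nu}(1+2^{s_i})
$$

*equals $\mathrm{maj}_C(u)$. Moreover, with $K=\sum_is_i$, we have $d\le\nu$, $\ \omega(2^d-1)\le K$ and $t<K+\nu$.*

*Proof.* Let $h$ have $r\ge1$ bits. Using one more counted variable, we modify the circuit so that it has exactly $2^{r-1}-1$ additional satisfying assignments for every $u$. The new count $n(u)$ is below $2^{r+1}$, and it is at least $2^r$ exactly if $\mathrm{maj}_C(u)=1$. So bit $r$ of $n(u)$ is $\mathrm{maj}_C(u)$.

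We write the new circuit with NAND gates, such that every input feeds some gate. We introduce 0/1 unknowns $\chi_1,\dots,\chi_\nu$: first the bits of $u$, then the counted variables, and then a value $g$ and a slack $g'$ for each gate. A gate with operands $g_1,g_2$ gives the equation

$$
g_1+g_2+2g+g'=3 .
$$

For each choice of operands it has exactly one solution $(g,g')$, and in it $g=\mathrm{NAND}(g_1,g_2)$. One more equation sets the output gate to 1.

Both sides of every equation lie between 0 and 5. Multiplying the equations by distinct powers of 8 and adding them therefore gives one equivalent equation $\sum_i\alpha_i\chi_i=\tau$, with all $\alpha_i>0$ and $\tau\le\sum_i\alpha_i$.

Put $a_i=2^d\alpha_i+2^{i-1}$ for $i\le d$, and $a_i=2^d\alpha_i$ otherwise. The equation $\sum_ia_i\chi_i=2^d\tau+u$ holds exactly if $\chi$ starts with $u$ and satisfies the circuit equations. It thus has $n(u)$ solutions.

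Let $\omega=\nu+1$ and $s_i=\omega a_i$. Expanding the product gives

$$
V=\sum_{\chi\in\{0,1\}^\nu}2^{\,\omega\sum_ia_i\chi_i}. \tag{6}
$$

There are fewer than $2^\omega$ summands, so digit $j$ of $V$ in base $2^\omega$ is the number of solutions of $\sum_ia_i\chi_i=j$. Since $r<\nu$, the choice $t=\omega2^d\tau+r$ has the required property. The three inequalities follow from the definitions. ∎

*The product gadget.* Let $k\ge K+\nu+3$ and set all cut-offs to $k$. For every input $x$ with $|x-2^{k-1}|\le1$, one neuron computes

$$
V_0=\big\lfloor (x+1)/2^{k-1-K}\big\rfloor=2^K .
$$

We then set

$$
V_i=V_{i-1}+\lfloor V_{i-1}/2^{s_i}\rfloor . \tag{7}
$$

By induction, $V_i=2^{s_{i+1}+\dots+s_\nu}\prod_{l\le i}(1+2^{s_l})$ and all divisions in (7) are exact. Hence $V_\nu=V$. As $V_i\le2^{K+i}$, nothing is clipped.

The recurrence needs two neurons per layer. Both form the sum $V_i$ of the preceding layer, and they use the shifts $0$ and $s_{i+1}$. The gadget works for any list of shifts, including the empty one, and its weights and biases are in $\{0,1\}$. When we combine gadgets, we carry values across layers by neurons with weight 1 and shift 0.

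## Proof of Theorem 1

*Reduction.* We reduce from the complement of the second problem in (2). Let $u=(\xi,\zeta)$, where $\xi$ consists of the first $m$ of the $d$ bits. We apply Lemma 4 and set $k=K+\nu+3$. The network has inputs $x_0,\dots,x_m$, each within distance 1 of $2^{k-1}$.

From $x_0$, parallel product gadgets compute the outputs

$$
Y=\lfloor V/2^t\rfloor,\qquad U=\prod_{l=1}^d\big(1+2^{\omega2^{l-1}}\big),\qquad U_i=\prod_{l\ne i}\big(1+2^{\omega2^{l-1}}\big)\quad(1\le i\le m).
$$

The inequalities in Lemma 4 ensure that $k$ is large enough for all of them. The remaining outputs are $S_i=\lfloor x_i/2\rfloor$ for $1\le i\le m$. The specification is $\Theta\neq0$, where

$$
\Theta=U\wedge\neg Y\wedge\bigwedge_{i=1}^m(U_i\oplus S_i)
$$

and all operations are bit-wise. The construction takes polynomial time.

*Correctness of reduction.* Given an input in the ball, let $\xi_i=1$ if $x_i=2^{k-1}-1$, and $\xi_i=0$ otherwise. Every $\xi$ arises in this way. We have $S_i=2^{k-2}-\xi_i$, so the lowest $k-2$ bits of $S_i$ all equal $\xi_i$.

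Expanding the products gives $U=\sum_u2^{\omega u}$ and $U_i=\sum_{u:\,u_i=0}2^{\omega u}$. Thus $\Theta$ can have ones only at the positions $\omega u$, all of which are at most $K<k-2$. At position $\omega u$, the term $U_i\oplus S_i$ has a one exactly if $u_i=\xi_i$. The term $\neg Y$ has a one there exactly if $\mathrm{maj}_C(u)=0$.

Hence $\Theta\ne0$ holds exactly if $\mathrm{maj}_C(\xi,\zeta)=0$ for some $\zeta$. The specification therefore holds on the whole ball if and only if the sentence in (2) is false.

*Membership.* We show that the existence of a violation is in $\Sigma_2^{\mathsf{PP}}$. Let $\sigma$ be a polynomial bound on the size of the shift programs for all output bits at all grid points. Put $\mu=\gamma\sigma^2$. Taking $\sigma$ above a fixed constant, Lemma 2(b) guarantees a $\mu$-good modulus with $5\mu$ bits.

We guess existentially:

- a modulus $p$ with $5\mu$ bits;
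- the offsets $\delta_i$ of a grid point;
- truth values for the equalities in the specification that make the specification false;
- a bit position below $k$ for each equality guessed to be false.

We then check universally that $p$ is $\mu$-good, that the two sides of each true equality agree at every position below $k$, and that the two sides of each false equality differ at the guessed position.

Bit $j$ of a bit-wise term depends only on bit $j$ of the outputs and constants. By Lemmas 2(a) and 3, each universal branch therefore runs in polynomial time with a PP oracle. A modulus that is not good is rejected on some branch, and with a good modulus all bits are computed correctly. Hence some guess passes all checks if and only if a violation exists. ∎

## Proof of Theorem 2

*Part (a).* We apply Lemma 4 with $d=0$ and use the product gadget. The two neurons that form the last sum $V$ receive the shifts $t$ and $t+1$. The output neuron computes

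$$
y=\lfloor V/2^t\rfloor-2\lfloor V/2^{t+1}\rfloor=\mathrm{maj}_C
$$

for every $x$ with $|x-2^{k-1}|\le1$. This proves PP-hardness with the stated restrictions. For the upper bound, we construct the circuit of Theorem 4, which is proved independently below. Since $\mathsf{NP}\subseteq\mathsf{PP}$, one more oracle call decides its satisfiability.

*Part (b).* For the upper bound, we quantify universally over the grid point and evaluate each inequality by Lemma 3.

For the lower bound, we reduce from the complement of the first problem in (2). We apply Lemma 4, set $k=K+\nu+3$, and use the grid with $x_0=2^{k-1}$ and $x_i=2^{k-1}u_i$ for $u\in\{0,1\}^d$. The product gadget computes $Y_0=\lfloor V/2^t\rfloor<2^{k-1}$. For $i=1,\dots,d$, two further layers compute

$$
Y_i=\max\{0,\;Y_{i-1}-x_i\}+\max\Big\{0,\;\Big\lfloor\frac{Y_{i-1}+x_i-x_0}{2^{\omega2^{i-1}}}\Big\rfloor\Big\}.
$$

If $u_i=0$, the second term vanishes and $Y_i=Y_{i-1}$. If $u_i=1$, the first term vanishes and $Y_i$ is $Y_{i-1}$ shifted by $\omega2^{i-1}$ positions. Thus $Y_d=\lfloor V/2^{t+\omega u}\rfloor$, and the output $y=Y_d-2\lfloor Y_d/2\rfloor$ equals $\mathrm{maj}_C(u)$. The specification $y\le0$ holds on the grid if and only if the sentence is false. ∎

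## Proof of Corollary 1

Abboud et al. (2019) proved the following under SETH. For every $\eta>0$ there is a $\delta>0$ such that Subset Sum with $\nu$ items and target $T$ cannot be solved in time $O(T^{1-\eta}2^{\delta\nu})$.

Given items $a_1,\dots,a_\nu$, we may assume that each is at most $T$ and that their sum is at least $T$. Put $\omega=\nu+1$ and $s_i=\omega a_i$. By (6), the instance has a solution exactly if one of the bits $\omega T,\dots,\omega T+\nu$ of $V$ is 1. Each of these bits is the output of a network as in Theorem 2(a), with $O(\nu)$ neurons and $k=O(\nu^2T)$. The assumed evaluation algorithm would thus solve Subset Sum in time $T^{1-\eta}2^{o(\nu)}$, a contradiction. ∎

## Proof of Theorem 3

*Upper bound.* The choice of endpoints in interval analysis depends only on the signs of the weights. Every endpoint is therefore the value of a shift program of polynomial size, and Lemma 3 compares it with $0$ and $2^{N_v}-1$. Its bit-length is at most $k$ plus the size of the instance, and is found by binary search using comparisons with $\pm2^e$.

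*Reduction.* We apply Lemma 4 with $d=0$, put $E=K+\nu$ and $k=E+3$, and set all cut-offs to $k$. All weights will be non-negative. By induction over the layers, each upper endpoint is then the value of the corresponding variable on the input $x=2^k-1$. It suffices to describe the network on this input.

For $0\le e<k$, one neuron computes $2^e=\lfloor(x+1)/2^{k-e}\rfloor$. For $0\le s\le e$, let $B(e,s)=2^e-2^{e-s}$. We have $B(e,0)=0$ and, whenever the second argument stays at most $e$,

$$
B(e,s+1)=\frac{B(e,s)+2^e}{2},\qquad B(e,2s)=B(e,s)+\frac{B(e,s)}{2^s}.
$$

Both divisions are exact. Following the binary expansion of $s$, we obtain $B(e,s)$ with $O(\log(s+2))$ operations that use weights in $\{0,1\}$.

We compute $V_i$ from $V_0=2^K$ by (7). In parallel, we set $W_0=0$ and

$$
W_i=W_{i-1}+\lfloor W_{i-1}/2^{s_i}\rfloor+B(K+i-1,\,s_i).
$$

Finally, with $W=W_\nu$, we add the neurons

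$$
g_1=\lfloor V/2^t\rfloor,\qquad g_2=\lfloor(W-1)/2^{t+1}\rfloor,
$$

and an output neuron $v$ with $q_v=\lfloor(g_1+2g_2+1)/2^{E-t}\rfloor$.

*Correctness of reduction.* We claim that $V_i+W_i=2^{K+i}$. This holds for $i=0$. If it holds for $i-1$, then $2^{s_i}$ divides $W_{i-1}$, since it divides both $V_{i-1}$ and $2^{K+i-1}$. Therefore

$$
V_i+W_i=2^{K+i-1}+2^{K+i-1-s_i}+B(K+i-1,s_i)=2^{K+i}.
$$

As the $s_i$ are positive, $V<2^E$ and $W\ge1$. All neuron values lie in $[0,2^E]$, so nothing is clipped.

The number $W-1=2^E-1-V$ is the $E$-bit complement of $V$. Since $t<E$, we get $g_2=2^{E-t-1}-1-\lfloor V/2^{t+1}\rfloor$, and hence

$$
g_1+2g_2+1=2^{E-t}-1+\mathrm{maj}_C .
$$

The upper endpoint for $q_v$ is thus $\mathrm{maj}_C$. As PP is closed under complement, testing $ub\le0$ is PP-hard. ∎

## Proof of Theorem 4

*Deviations.* We treat the clipping of the inputs as an additional layer with weight 1 and shift 0. Let $z_v^0,q_v^0,y_v^0$ be the quantities of eq. (1) at the corner $(c_i)_i$ of the box. For the input with offsets $\delta_i$, let $\hat z_v,\hat q_v,\hat y_v$ be the deviations from these values.

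We have $\hat z_v=\sum_jw_{vj}\hat y_j$. Rounding and clipping do not increase the distance between two integers, so $|\hat y_v|\le|\hat q_v|\le|\hat z_v|$. By induction over the layers, all deviations lie in $[-D,D]$.

*Rounding.* Let $\rho=z_v^0-2^{s_v}q_v^0$. Then $0\le\rho<2^{s_v}$ and $\hat q_v=\lfloor(\rho+\hat z_v)/2^{s_v}\rfloor$. Put

$$
\rho^-=\min\{\rho,D+1\},\qquad \rho^+=\min\{2^{s_v}-\rho,D+1\}.
$$

If $2^{s_v}\le D$, then $\rho=\rho^-$, and the formula for $\hat q_v$ involves only numbers of absolute value at most $2D$. Otherwise $|\hat z_v|<2^{s_v}$. In this case $\hat q_v$ equals $1$ if $\hat z_v\ge\rho^+$, equals $-1$ if $\hat z_v<-\rho^-$, and equals $0$ in between.

*Clipping.* Write $\operatorname{med}$ for the median of three numbers. With $\lambda^-=-q_v^0$ and $\lambda^+=2^{N_v}-1-q_v^0$, we have

$$
\hat y_v=\operatorname{med}(\lambda^-,\hat q_v,\lambda^+)-\operatorname{med}(\lambda^-,0,\lambda^+).
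$$

This is the signed length of the part of the segment from $0$ to $\hat q_v$ that lies in $[\lambda^-,\lambda^+]$. The segment is contained in $[-D,D]$, so the value does not change if both $\lambda^-$ and $\lambda^+$ are clipped to $[-D,D]$.

*Specification.* An inequality $\sum_ia_iy_i+b\ge0$ is equivalent to $\sum_ia_i\hat y_i+\theta\ge0$, where $\theta=\sum_ia_iy_i^0+b$. Its truth value does not change if $\theta$ is clipped to absolute value at most $D\sum_i|a_i|+1$.

*Construction.* We need four truncated constants per neuron and one per inequality. Each is the value of a shift program of polynomial size and has polynomially many bits. We compute them by binary search, using Lemma 3 with one random prime. The formulas above then give a circuit of the claimed size, which reads the offsets, checks $0\le\delta_i\le\Delta_i$, propagates the deviations, and accepts exactly if the specification fails.

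Finally, suppose that such a circuit could be constructed in deterministic polynomial time without an oracle. Applying the construction to the hard instances of Theorem 2(a) would give $\mathsf{PP}\subseteq\mathsf{coNP}$. Since PP is closed under complement and contains NP, this implies $\mathsf{NP}=\mathsf{PP}$. ∎
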